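# Hyperspectral Super-Resolution with Layered Tucker Models: Near-Maximal Recoverability and a Lower Bound for Pansharpening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled Tucker model of Prévost, Usevich, Comon and Brie recovers an image only when its spatial ranks or its spectral rank are small. We study how far this range can be enlarged, for noiseless data and known separable degradations. For a sum of one term of each kind, and under mild size assumptions, we give necessary and sufficient conditions for generic recovery and an SVD-based algorithm. The image may have full multilinear rank. For square images with at least two multispectral bands, and under explicit size conditions, we construct a generically recoverable sum of three Tucker terms. Its dimension is at least $1-2/I_H$ times the number of independent measurements, where $I_H$ is the side of the hyperspectral image. With one band, no gain is possible: for square images in generic position, no model invariant under changes of basis recovers more than the Tucker model.

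## I. Introduction

Hyperspectral super-resolution (HSR) seeks an $I\times J\times K$ cube, the super-resolution image (SRI), from two degraded copies. The multispectral image (MSI) has all the pixels but only $K_M$ bands. The hyperspectral image (HSI) has all the bands but only $I_H\times J_H$ pixels. The case $K_M=1$ is called pansharpening.

Kanatsoulis et al. [2] proved exact recovery under a canonical polyadic (CP) model. Prévost, Usevich, Comon and Brie [1] treated the Tucker model and gave a closed-form algorithm, SCOTT, which also handles pansharpening. Their recoverable region has two arms: either the spatial ranks fit in the HSI, or the spectral rank fits in the MSI. They ask how this range can be enlarged.

Later guarantees cover block terms of rank $(L,L,1)$ with small $L$ [3], and terms of rank $(L,M,N)$ [4]. The latter rest on a uniqueness theorem in which the spatial ranks of the terms add up to at most the image size. The Tucker guarantee has been extended to changes between acquisitions, modelled by a second term present only in the MSI [5], and to nonseparable blur [6]. We know of no published limit on what all such models can achieve, beyond counting measurements.

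In this paper we address the question of [1] from both sides, for noiseless data and known separable degradations.

First, we show that the two arms can be used at once. The image may contain up to $K_M-1$ materials with abundance maps of unrestricted rank, added to a Tucker term of small spatial rank. We find the exact generic recoverability region of this *two-layer* model when $K_M\le (I-I_H)(J-J_H)$. If also $I\ge I_H+2K_M$, linear algebra recovers the image throughout that region.

Second, for square images ($I=J$, $I_H=J_H$), we nearly determine the largest dimension $D^\star$ of a generically recoverable semialgebraic model that is invariant under changes of basis. Let $N$ be the number of independent measurements. If $K_M\ge2$, $I\ge2I_H$, $I_H>2K_M$ and $K\ge2K_M+2$, an explicit *three-layer* model gives

$$(1-2/I_H)\,N\le D^\star\le N .$$

The Tucker model, by comparison, can be limited to about $N/2$. The three-layer result is a uniqueness theorem, and we give no closed-form algorithm for it.

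Third, we show that for square images and $K_M=1$ the Tucker model attains $D^\star$ exactly. Thus CP, block-term and tensor-network models cannot improve the generic pansharpening guarantee of [1].

Several tools come from earlier work. Our models are block-term decompositions [7] with very unequal terms, and sums of terms of low rank in different modes appear in [8]. The reconstruction formula is Gordon's Boolean sum of projectors [9]. Lemma V.1 is close to a separation argument of Karam for slice rank [10, Prop. 3.4]. The first step of our algorithm is a linearization of the kind used for the MinRank problem [11], [12].

Section II fixes notation and Section III recalls the Tucker range. Section IV presents the models and the algorithm, which are analysed in Section V. Section VI proves the lower bound, and Section VII compares dimensions on an example.

## II. Background and notation

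### A. Basic notation

As in [1], $\bullet_p$ is the mode-$p$ product and $[\![\mathcal G;U,V,W]\!]=\mathcal G\bullet_1U\bullet_2V\bullet_3W$. The mode-3 fibers of a tensor are its *spectra*. For $f\in\mathbb R^K$ we put

$$\mathcal Y[f]=\sum_k f_k\,\mathcal Y_{:,:,k}.$$

The spectra of $\mathcal Y$ lie in a subspace $\mathbb W$ exactly when $\mathcal Y[f]=0$ for all $f\in\mathbb W^\perp$.

The column space of a matrix $U$ is written $\mathbb U$. The matrices with columns in $\mathbb U$ and rows in $\mathbb V$ form the space $\mathbb U\otimes\mathbb V$. A family of matrices *fills* $(\mathbb U,\mathbb V)$ if its columns span $\mathbb U$ and its rows span $\mathbb V$.

### B. Degradation model

The data are

$$\mathcal Y_M=\mathcal Y\bullet_3P_M,\qquad \mathcal Y_H=\mathcal Y\bullet_1P_1\bullet_2P_2 .$$

The matrices $P_1,P_2,P_M$ are known and have full row rank, with $I_H<I$, $J_H<J$ and $K_M<K$. A bar denotes spatial degradation: $\bar A=P_1AP_2^{\mathsf T}$, $\bar{\mathbb U}=P_1\mathbb U$ and $\bar{\mathbb V}=P_2\mathbb V$. Let $\mathbb M$ be the row space of $P_M$. Knowing the MSI amounts to knowing $\mathcal Y[f]$ for all $f\in\mathbb M$.

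The tensors with zero data form a space of dimension $(IJ-I_HJ_H)(K-K_M)$. The number of independent measurements is therefore

$$N=IJK_M+I_HJ_H(K-K_M).$$

### C. Tensor models and recoverability

A *model* is a set $\mathsf F\subset\mathbb R^{I\times J\times K}$. A member is *recoverable* if no other member has the same data. The Tucker model $\mathsf T(R_1,R_2,R_3)$ consists of the tensors of multilinear rank at most $(R_1,R_2,R_3)$.

A model is *basis-free* if it is closed under mode products with invertible matrices. The CP, Tucker, block-term, tensor-train and tensor-ring models are basis-free. Nonnegativity, smoothness and patchwise constraints are not.

A semialgebraic model is *generically recoverable* if its non-recoverable members form a set of smaller dimension. We write $D^\star$ for the largest dimension of such a model that is basis-free. We use three standard consequences of semialgebraic dimension theory [13].

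* Injective semialgebraic maps preserve dimension. Hence $D^\star\le N$.
* A semialgebraic subset of full dimension contains a nonempty relatively open set. Hence a polynomially parametrized model is generically recoverable if almost every parameter gives a recoverable tensor.
* *Counting principle.* The union of a semialgebraic family of subsets of a vector space, indexed by a set of dimension $p$ and each of codimension greater than $p$, lies in a proper algebraic subset.

Random parameters always have an absolutely continuous joint distribution. "Almost surely" is abbreviated a.s.

## III. Tucker-based data fusion

We recall [1, Thm. V.1 and Cor. V.2]. Let $\mathcal Y=[\![\mathcal G;U,V,W]\!]$ be a Tucker decomposition with multilinear rank $(R_1,R_2,R_3)$. Recoverability in $\mathsf T(R_1,R_2,R_3)$ requires one of the following:

* (a) $P_1U$ and $P_2V$ have full column rank;
* (b) $P_MW$ has full column rank.

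Either condition suffices, and SCOTT returns $\mathcal Y$, if the first two unfoldings of $\mathcal Y_M$ and the third unfolding of $\mathcal Y_H$ have ranks $R_1,R_2,R_3$.

For square images, the recoverable tensors thus lie in $\mathsf T(I_H,I_H,K)\cup\mathsf T(I,I,K_M)$. A generically recoverable Tucker model has dimension at most

$$D_T=\max\{I_H^2K+2I_H(I-I_H),\ I^2K_M+K_M(K-K_M)\}.$$

If $I=dI_H$ and $K=d^2K_M$, then $D_T/N\to1/2$ as $d$ and $I_H$ grow with $K_M$ fixed.

## IV. Layered data fusion

### A. Models and reconstruction formula

The two-layer model is $\mathsf L_2=\mathsf T(R_1,R_2,R_3)+\mathsf T(I,J,S)$. Its members are

$$\mathcal Y=\mathcal X+\sum_{s=1}^S B_s\otimes w_s,\qquad \mathcal X=[\![\mathcal G;U,V,C]\!],\tag{1}$$

where $\mathcal G\in\mathbb R^{R_1\times R_2\times R_3}$ and the abundance maps $B_s\in\mathbb R^{I\times J}$ are unconstrained. We call $\mathcal X$ the foreground and the sum the background. We put $W=[w_1\cdots w_S]$.

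For square images with $K_M\ge2$, put $R=I_H-1$. The three-layer model is

$$\mathsf L_3=\mathsf T(R,R,K)+\mathsf T(I-R,I-R,2)+\mathsf T(I,I,K_M-2).$$

Its members have the form (1) with $S=K_M$ and

$$\mathcal X=\mathcal G\bullet_1U\bullet_2V,\qquad B_s=U'H_sV'^{\mathsf T}\quad(s=1,2).\tag{2}$$

Here $\mathcal G\in\mathbb R^{R\times R\times K}$, and $U',V'$ have $I-R$ columns.

In both models, it is enough to find three subspaces.

**Lemma IV.1.** *Suppose that $P_1U$, $P_2V$, $P_MW$ have full column rank, and that $\mathcal Y[f]\in\mathbb U\otimes\mathbb V$ for all $f\in\mathbb W^\perp$. Put $L_1=U(P_1U)^\dagger$, $L_2=V(P_2V)^\dagger$, $L_3=W(P_MW)^\dagger$. Then*

$$\mathcal Y=\mathcal Y_M\bullet_3L_3+[\![\mathcal Y_H;\,L_1,\,L_2,\,\mathrm{Id}-L_3P_M]\!].\tag{3}$$

*Proof.* The rows of $\mathrm{Id}-L_3P_M$ are orthogonal to $\mathbb W$. So the slices of $\mathcal Y-\mathcal Y_M\bullet_3L_3=\mathcal Y\bullet_3(\mathrm{Id}-L_3P_M)$ lie in $\mathbb U\otimes\mathbb V$. This tensor is therefore unchanged by $\bullet_1L_1P_1\bullet_2L_2P_2$. ∎

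### B. An SVD-based algorithm for two layers

The unfoldings of the data no longer reveal the subspaces, because each layer hides the other. We separate the layers with a linear system.

Given $A_0,\dots,A_S\in\mathbb R^{n\times\ell}$ and a degree $q\ge1$, take unknowns $x_\alpha\in\mathbb R^\ell$ indexed by $\alpha\in\mathbb N^{S+1}$ with $|\alpha|=q$. The system is

$$\sum_{j=0}^S A_j\,x_{\beta+e_j}=0\qquad\text{for all }|\beta|=q-1.\tag{4}$$

If $(\sum_j\psi_jA_j)x=0$, then $x_\alpha=\psi^\alpha x$ solves (4).

**Algorithm 1.** *Input:* the data, the degradation matrices, $R_1,R_2,S,q$.

1. Find $\bar{\mathbb U},\bar{\mathbb V}$ in one of two ways.
   * **1M (from the MSI).** Let $r=\min(R_1,R_2)$. For each $k=S+1,\dots,K_M$, let $A_0,A_1,\dots,A_S$ be the first $r+1$ columns of the bands $k,1,\dots,S$. Take a nonzero solution of (4), and read $\phi_1,\dots,\phi_S$ from $x_{(q-1)e_0+e_j}=\phi_jx_{qe_0}$. Put $Z_k=(\mathcal Y_M)_{:,:,k}+\sum_j\phi_j(\mathcal Y_M)_{:,:,j}$. Take the pair of subspaces filled by the $\bar Z_k$.
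   * **1H (from the HSI).** Put $(A_j)_{k,i}=(\mathcal Y_H)_{i,j+1,k}$. Take for $\bar{\mathbb U}^\perp$ the span of all $x_\alpha$ in all solutions of (4). Exchange the spatial modes to get $\bar{\mathbb V}$.
2. Subtract from each slice of $\mathcal Y_H$ its orthogonal projection on $\bar{\mathbb U}\otimes\bar{\mathbb V}$. Let $W$ be a basis of the span of the remaining spectra.
3. Let $U,V$ be bases of the pair filled by the slices of $\mathcal Y_M\bullet_3(\mathrm{Id}-P_MW(P_MW)^\dagger)$.
4. Return (3).

Each kernel or span is obtained from an SVD. The matrix of (4) has $n\binom{S+q-1}{S}$ rows and $\ell\binom{S+q}{S}$ columns.

## V. Recoverability of the layered models

### A. Deterministic recovery conditions

Consider the following conditions on (1).

* **(C1)** $P_1U$, $P_2V$ and $P_MW$ have full column rank.
* **(C2)** $\bar B_1,\dots,\bar B_S$ are linearly independent modulo $\bar{\mathbb U}\otimes\bar{\mathbb V}$.
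* **(C3)** The matrices $\mathcal X[f]$, $f\in\mathbb M\cap\mathbb W^\perp$, fill $(\mathbb U,\mathbb V)$.

One of the two images must also separate the layers.

* **(H)** For every subspace $\mathbb F\subset\mathbb W^\perp$ of codimension at most $S$ in $\mathbb W^\perp$, the matrices $\mathcal X[f]$, $f\in\mathbb F$, fill $(\mathbb U,\mathbb V)$.
* **(M)** $\operatorname{rank}\mathcal Y[f]>\min(R_1,R_2)$ for every $f\in\mathbb M\setminus\mathbb W^\perp$.

Since $\mathcal Y_H[f]=\overline{\mathcal X[f]}+\sum_s(w_s^{\mathsf T}f)\bar B_s$, condition (C2) gives

$$\{f:\ \mathcal Y_H[f]\in\bar{\mathbb U}\otimes\bar{\mathbb V}\}=\mathbb W^\perp.\tag{5}$$

A *competitor* is a tensor $\hat{\mathcal Y}$ of the form (1), with factors of the same sizes and the same data. Its subspaces carry hats. They have dimensions at most $R_1,R_2,S$, and $\hat{\mathcal Y}[f]\in\hat{\mathbb U}\otimes\hat{\mathbb V}$ for $f\in\hat{\mathbb W}^\perp$.

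**Lemma V.1.** *Under (C1), (C2) and (H), every competitor satisfies $P_1\hat{\mathbb U}=\bar{\mathbb U}$, $P_2\hat{\mathbb V}=\bar{\mathbb V}$ and $\hat{\mathbb W}=\mathbb W$.*

*Proof.* Take $\mathbb F=\mathbb W^\perp\cap\hat{\mathbb W}^\perp$. By (H) and (C1), the matrices $\mathcal Y_H[f]$, $f\in\mathbb F$, fill $(\bar{\mathbb U},\bar{\mathbb V})$. They also lie in $P_1\hat{\mathbb U}\otimes P_2\hat{\mathbb V}$. Comparing dimensions gives the first two equalities. Then (5) gives $\hat{\mathbb W}^\perp\subset\mathbb W^\perp$, and equality again follows from the dimensions. ∎

**Theorem V.2.** *If (C1)–(C3) hold together with (H) or (M), then $\mathcal Y$ is recoverable in $\mathsf L_2$.*

*Proof.* Every competitor satisfies $\mathbb M\cap\hat{\mathbb W}^\perp=\mathbb M\cap\mathbb W^\perp$. Under (H), this follows from Lemma V.1. Under (M), the left side is contained in the right side and has dimension at least $K_M-S$. By (C1), that is the dimension of the right side.

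For $f$ in this common subspace, $\mathcal X[f]=\mathcal Y[f]=\hat{\mathcal Y}[f]\in\hat{\mathbb U}\otimes\hat{\mathbb V}$. By (C3), $\hat{\mathbb U}=\mathbb U$ and $\hat{\mathbb V}=\mathbb V$. By (5), $\hat{\mathbb W}=\mathbb W$. Both tensors are now given by (3). ∎

The converse results use the fact that the background can absorb changes in the MSI.

**Lemma V.3.** *Let a tensor $\Delta$ have zero HSI, with $\Delta[f]=0$ for $f\in\mathbb M\cap\mathbb W^\perp$. There is a tensor $\Delta'$ with zero data such that $\Delta'[f]=\Delta[f]$ for all $f\in\mathbb W^\perp$. In particular, the spectra of $\Delta'-\Delta$ lie in $\mathbb W$.*

*Proof.* Define the linear map $f\mapsto\Delta'[f]$ to be $\Delta[f]$ on $\mathbb W^\perp$, zero on $\mathbb M$, and zero on a complement of $\mathbb M+\mathbb W^\perp$. The first two prescriptions agree on the intersection. The MSI of $\Delta'$ is zero by construction. Its HSI is zero because every $\Delta'[f]$ is a combination of slices of $\Delta$. ∎

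### B. The exact generic region for two layers

We may restrict attention to positive ranks with

$$R_1\le\min(I,R_2R_3),\quad R_2\le\min(J,R_1R_3),\quad R_3\le\min(K-S,R_1R_2),\tag{6}$$

since larger values do not enlarge the model.

**Theorem V.4.** *Assume (6) and $K_M\le(I-I_H)(J-J_H)$, and let the parameters in (1) be random.*

1. *If $R_3+S\le K_M$, then $\mathcal Y$ is a.s. recoverable in $\mathsf L_2$ provided that*
$$R_3\le\min(R_1,I_H)\min(R_2,J_H),\qquad R_3+S\le I_HJ_H.\tag{7}$$
2. *If $R_3+S>K_M$, then $\mathcal Y$ is a.s. recoverable in $\mathsf L_2$ provided that*
$$R_1\le I_H,\qquad R_2\le J_H,\qquad R_1R_2+S\le I_HJ_H,\tag{8}$$
$$R_1\le(K_M-S)R_2,\qquad R_2\le(K_M-S)R_1.\tag{9}$$
3. *In every other case, there are a.s. competitors arbitrarily far from $\mathcal Y$.*

*Proof.* Write $\mathcal X=\sum_{p\le R_3}X_p\otimes c_p$ with $X_p=U\mathcal G_{:,:,p}V^{\mathsf T}$. The span $\mathbb E$ of the $c_p$ and $w_s$ a.s. has dimension $R_3+S$.

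*Proof of 1).* By (7), the matrices $\bar X_p,\bar B_s$ are a.s. independent, so the spectra of $\mathcal Y_H$ span $\mathbb E$. The spectra of a competitor span a space that contains $\mathbb E$ and has dimension at most $R_3+S$. That space is $\mathbb E$. Since $P_M$ is a.s. injective on $\mathbb E$, the MSI determines every spectrum.

*Proof of 2).* By (9), $t=K_M-S\ge1$. With (8), this gives (C1) and (C2) a.s.

The space $\mathbb M\cap\mathbb W^\perp$ has dimension $t<R_3$, and $C^{\mathsf T}$ is a.s. injective on it. For a basis $f_1,\dots,f_t$ we therefore have $\mathcal X[f_j]=UG_jV^{\mathsf T}$, where $\mathcal G\mapsto(G_1,\dots,G_t)$ is linear and onto. So (9) gives (C3) a.s.

To check (M), fix all parameters except the $B_s$. For $f\notin\mathbb W^\perp$, the map $(B_s)\mapsto\mathcal Y[f]$ is affine and onto. With $r=\min(R_1,R_2)$, the condition $\operatorname{rank}\mathcal Y[f]\le r$ thus has codimension $(I-r)(J-r)\ge K_M$. The directions in $\mathbb M$ form a set of dimension $K_M-1$. The counting principle gives (M) a.s., and Theorem V.2 applies.

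*Proof of 3).* There are three cases.

(i) *$R_3+S\le K_M$ and (7) fails.* The matrices $\bar X_p,\bar B_s$ are dependent, whereas $X_p,B_s$ are a.s. independent. So some $f$ has $\mathcal Y_H[f]=0$ and $\mathcal Y[f]\ne0$. For $0\ne z\in\ker P_M$, the tensors
$$\mathcal Y\bullet_3(\mathrm{Id}+\tau zf^{\mathsf T})=\mathcal Y+\tau\,\mathcal Y[f]\otimes z$$
are competitors for all $\tau$.

(ii) *$R_3+S>K_M$ and (8) fails.* There is a.s. a nonzero matrix $E=E_0+\sum_s\beta_sB_s$ with $E_0\in\mathbb U\otimes\mathbb V$ and $\bar E=0$. If $R_1>I_H$ or $R_2>J_H$, one can take $\beta=0$. Otherwise, the matrices of this form span a space of dimension $\min(R_1R_2+S,IJ)>I_HJ_H$.

Choose $0\ne z\in\mathbb E\cap\ker P_M$. The tensor
$$\mathcal Y+\tau E\otimes z=(\mathcal X+\tau E_0\otimes z)+\sum_sB_s\otimes(w_s+\tau\beta_sz)$$
has the same data as $\mathcal Y$. For all but finitely many $\tau$, the vectors $w_s+\tau\beta_sz$ are independent. Complete them to a basis of $\mathbb E$, and move the components of the first summand along them into the background. What remains lies in $\mathsf T(R_1,R_2,R_3)$, so we have a competitor.

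(iii) *$R_3+S>K_M$ and (9) fails*, say $R_1>(K_M-S)R_2$. The space $\mathbb M\cap\mathbb W^\perp$ a.s. has dimension $\max(K_M-S,0)$. Hence some nonzero $x\in\mathbb U$ satisfies $x^{\mathsf T}\mathcal X[f]=0$ on this space.

Take $0\ne u\in\ker P_1$ and apply Lemma V.3 to $\Delta=\mathcal X\bullet_1ux^{\mathsf T}$. Then $\mathcal Y+\tau\Delta'$ is a competitor, with foreground $\mathcal X\bullet_1(\mathrm{Id}+\tau ux^{\mathsf T})$. The matrices $\mathcal X[f]$, $f\in\mathbb W^\perp$, include all the $X_p$, whose columns a.s. span $\mathbb U$ by (6). Thus $\Delta'\ne0$. ∎

For $S=0$, the conditions reduce to those of [1, Thm. V.4]. For square images and $S\ge1$, the recovered tensors have multilinear rank $(I,I,R_3+S)$. In part 2, this lies outside both arms of the Tucker region.

### C. Correctness of the algorithm

The following lemma is proved in the Appendix.

**Lemma V.5.** *Let $S\ge1$.*

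1. *If $n\ge\ell+S\lceil\ell/q\rceil$, then (4) has only the zero solution for almost all $A_0,\dots,A_S$.*
2. *Let $\ell=r+1$, let $A_0$ have rank $r$, and let $n\ge r+S+S\lceil r/q\rceil$. Then the solutions of (4) form a line for almost all $A_1,\dots,A_S$.*

*The dimension of the solution space is unchanged by invertible linear recombinations of the $A_j$.*

**Theorem V.6.** *Let $S\ge1$, assume all the hypotheses of Theorem V.4, part 2, and put $r=\min(R_1,R_2)$.*

1. *If $I\ge r+S+S\lceil r/q\rceil$, then Algorithm 1 with step 1M a.s. returns $\mathcal Y$.*
2. *Suppose that $S<r$ and $R_3\ge R_i+S\lceil R_i/q\rceil$ for $i=1,2$. Then for almost all $(\mathcal G,U,V,C,W)$, Algorithm 1 with step 1H returns $\mathcal Y$ for **every** choice of abundance maps satisfying (C2).*

*Proof.* Conditions (C1) and (C3) hold a.s. and do not involve the $B_s$. Once step 1 is correct, step 2 finds $\mathbb W$ by (C2), step 3 finds $\mathbb U,\mathbb V$ by (C3), and Lemma IV.1 applies.

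*Proof of 1).* The first $S$ rows of $P_MW$ are a.s. independent. So for each $k$ there are unique coefficients $\phi_j$ that cancel the background in $Z_k$. These $Z_k$ span $\{\mathcal X[f]:f\in\mathbb M\cap\mathbb W^\perp\}$, so the $\bar Z_k$ fill $(\bar{\mathbb U},\bar{\mathbb V})$.

The matrix $A^*=A_0+\sum_j\phi_jA_j$ does not depend on the $B_s$, and a.s. has rank $r$. Let $x$ span its kernel. The map $(B_s)\mapsto(A_1,\dots,A_S)$ is affine and onto. By Lemma V.5, the solutions of (4) a.s. form a line. This line contains $x_\alpha=(1,\phi_1,\dots,\phi_S)^\alpha x$, so step 1M reads the right coefficients.

*Proof of 2).* Let $x\in\bar{\mathbb U}^\perp$. The $S+1$ vectors $A_jx$ lie in $\mathbb W$, so $\sum_j\psi_jA_jx=0$ for some $\psi\ne0$. Hence $x$ belongs to the span computed in step 1H.

Conversely, let the columns of $F$ be a basis of $\mathbb W^\perp$. Whatever the $B_s$,
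$$F^{\mathsf T}A_j=F^{\mathsf T}C\,\Gamma_j\,(P_1U)^{\mathsf T},\qquad(\Gamma_j)_{c,a}=\sum_b\mathcal G_{abc}(P_2V)_{j+1,b}.$$
The matrix $F^{\mathsf T}C$ is a.s. injective. So for any solution of (4), the vectors $(P_1U)^{\mathsf T}x_\alpha$ solve (4) with the matrices $\Gamma_j\in\mathbb R^{R_3\times R_1}$.

Since $S<R_2\le J_H$, the first $S+1$ rows of $P_2V$ are a.s. independent, and $\mathcal G\mapsto(\Gamma_j)$ is onto. Lemma V.5 forces $x_\alpha\in\bar{\mathbb U}^\perp$. The exceptional set does not depend on the $B_s$. The argument for $\bar{\mathbb V}$ is symmetric. ∎

If $I\ge I_H+2K_M$, the choice $q=r$ covers all of part 2 of Theorem V.4 with $S\ge1$. For fixed $K_M$, the system then has polynomial size. The cases $S=0$ and $R_3+S\le K_M$ are handled by SCOTT.

### D. Three layers nearly reach the number of measurements

The two-layer model spends one band on locating $\mathbb U$ and $\mathbb V$. In $\mathsf L_3$, these are instead determined by deflating subspaces [14] of a pencil of MSI bands. An open set of pencils has such subspaces, so this costs no dimension. The MSI then admits many decompositions. The next lemma shows that one hyperplane, supplied by the HSI, selects the right subspace.

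**Lemma V.7.** *Let $m\ge2$, $R\ge2m$ and $I>2R$. Fix $R$-dimensional subspaces $\mathbb Q,\mathbb U\subset\mathbb R^I$ and a hyperplane $\mathbb H\supset\mathbb U$. Let $\mathbb L$ be the space of tensors $\mathcal M\in\mathbb R^{I\times I\times m}$ whose first two slices map $\mathbb Q$ into $\mathbb U$.*

*Outside a proper algebraic subset of $\mathbb L$, the following holds. If a plane $\hat\Phi\subset\mathbb R^m$ and $R$-dimensional subspaces $\hat{\mathbb Q}\subset\mathbb R^I$, $\hat{\mathbb U}\subset\mathbb H$ satisfy*
$$\mathcal M[\phi]\,\hat{\mathbb Q}\subset\hat{\mathbb U}\quad\text{for all }\phi\in\hat\Phi,\tag{10}$$
*then $\hat{\mathbb U}=\mathbb U$.*

*Proof.* Let $\Phi$ be the span of the first two coordinate vectors, and put $h=I-2R\ge1$. Sort the triples with $\hat{\mathbb U}\ne\mathbb U$ by
$$c=\dim(\Phi\cap\hat\Phi),\qquad x=\dim(\mathbb Q\cap\hat{\mathbb Q}),\qquad y=\dim(\mathbb U\cap\hat{\mathbb U})<R.$$

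The space $\mathbb L$ is the orthogonal complement of $\mathbb U^\perp\otimes\mathbb Q\otimes\Phi$. Condition (10) says that $\mathcal M$ is orthogonal to $\hat{\mathbb U}^\perp\otimes\hat{\mathbb Q}\otimes\hat\Phi$. These two products meet in the product of the intersections, and $\dim(\mathbb U^\perp\cap\hat{\mathbb U}^\perp)=y+h$. Thus (10) has codimension
$$2R(I-R)-cx(y+h)$$
in $\mathbb L$.

The $r$-dimensional subspaces of $\mathbb R^n$ that meet a fixed $r$-dimensional subspace in dimension $k$ form a set of dimension at most $k(r-k)+(r-k)(n-r)$. Indeed, one chooses the intersection and then the subspace modulo the intersection. So $\hat\Phi$, $\hat{\mathbb Q}$ and $\hat{\mathbb U}\subset\mathbb H$ depend on at most
$$(2-c)(m-2+c),\qquad R(I-R)-x(x+h),\qquad R(I-R)-y(y+h)-(R-y)$$
parameters, respectively. The codimension minus their sum is
$$\delta=x(x+h)+y(y+h)-cx(y+h)+(R-y)-(2-c)(m-2+c).$$

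If $c\le1$, the first three terms add up to at least $x^2-xy+y^2+hy\ge y$. Hence $\delta\ge R-2(m-1)>0$.

For $c=2$, discard the proper algebraic subset where the first slice of $\mathcal M$ is singular. That slice then maps $\mathbb Q\cap\hat{\mathbb Q}$ injectively into $\mathbb U\cap\hat{\mathbb U}$, so only $x\le y$ can occur. In this case
$$\delta=(y-x)^2+h(y-x)+(R-y)>0.$$

The counting principle, applied to each remaining value of $(c,x,y)$, completes the proof. ∎

**Theorem V.8.** *Let $I=J$, $I_H=J_H$ and*
$$K_M\ge2,\qquad I\ge2I_H,\qquad I_H>2K_M,\qquad K\ge2K_M+2.$$
*A tensor with random parameters in (1)–(2) is a.s. recoverable in $\mathsf L_3$. Moreover,*
$$N\ge D^\star\ge\dim\mathsf L_3\ge I^2K_M+(I_H-1)^2(K-K_M)\ge(1-2/I_H)\,N.$$

*Proof.* Write $m=K_M$. Then $R=I_H-1\ge2m$ and $I>2R$.

We use twice the following fact about pencils. Suppose that $M_1$ is invertible and $\mathbb R^I=\mathbb U\oplus\mathbb U'$, with both summands invariant under $M_2M_1^{-1}$. Then
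$$M_1,M_2\in\mathbb U\otimes(M_1^{-1}\mathbb U')^\perp+\mathbb U'\otimes(M_1^{-1}\mathbb U)^\perp.\tag{11}$$
Indeed, if $\Pi$ projects on $\mathbb U$ along $\mathbb U'$, then $\Pi M_j$ vanishes on $M_1^{-1}\mathbb U'$ and $(\mathrm{Id}-\Pi)M_j$ vanishes on $M_1^{-1}\mathbb U$.

*Step 1: the HSI.* We check the hypotheses of Lemma V.1 with $S=m$. Condition (C1) holds a.s. Since $I-R\ge I_H$, the matrices $P_1U'$ and $P_2V'$ are a.s. onto, so the $\bar B_s$ range over all $m$-tuples of matrices. As $I_H^2-R^2\ge m$, condition (C2) holds a.s.

If (H) fails for columns, then for some nonzero $y\in\mathbb R^R$ the map $f\mapsto\mathcal G[f]^{\mathsf T}y$ has rank at most $m$ on $\mathbb W^\perp$. For fixed $y$, this is a condition on $\mathcal G$ of codimension $(R-m)(K-2m)\ge R$. The directions $y$ form a set of dimension $R-1$, so the counting principle excludes this a.s. The same holds for rows.

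By Lemma V.1, every $\hat{\mathcal Y}\in\mathsf L_3$ with the same data has $\hat{\mathbb W}=\mathbb W$ and $P_1\hat{\mathbb U}=\bar{\mathbb U}$. Thus $\hat{\mathbb U}$ has dimension $R$ and lies in the hyperplane $\mathbb H=\mathbb U+\ker P_1$.

*Step 2: the MSI.* Fix $U,V',W$, with $V'$, $P_1U$ and $P_MW$ of full column rank. Put $\mathbb Q=(\mathbb V')^\perp$. Let $f_1,\dots,f_m$ be the basis of $\mathbb M$ dual to $w_1,\dots,w_m$. The slices
$$M_s=\mathcal Y[f_s]=\mathcal X[f_s]+B_s$$
form a tensor $\mathcal M$ in the space $\mathbb L$ of Lemma V.7. It depends polynomially on the remaining parameters.

The image of this polynomial map contains a nonempty open subset of $\mathbb L$. To see this, take $\mathcal M\in\mathbb L$ with $M_1$ invertible and $M_2M_1^{-1}$ having $I$ distinct real eigenvalues. Then $M_1\mathbb Q=\mathbb U$, so $\mathbb U$ is invariant under $M_2M_1^{-1}$ and has an invariant complement. Formula (11) supplies $U',V,\mathcal G,H_1,H_2$, and the free maps $B_3,\dots,B_m$ supply the other slices. Hence the exceptional set of Lemma V.7 pulls back to a proper algebraic subset, and the conclusion of the lemma holds a.s.

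Now let $\hat{\mathcal Y}\in\mathsf L_3$ have the same data. Choose a plane in $\mathbb M$ orthogonal to $\hat w_3,\dots,\hat w_m$, and an $R$-dimensional space $\hat{\mathbb Q}$ orthogonal to $\hat{\mathbb V}'$. For $f$ in that plane,
$$\mathcal Y[f]\,\hat{\mathbb Q}=\hat{\mathcal Y}[f]\,\hat{\mathbb Q}\subset\hat{\mathbb U}.$$
Lemma V.7 gives $\hat{\mathbb U}=\mathbb U$. By symmetry, $\hat{\mathbb V}=\mathbb V$ a.s. Lemma IV.1 then gives $\hat{\mathcal Y}=\mathcal Y$.

*Step 3: the dimension.* Take $w_1,\dots,w_m$ to be the first $m$ coordinate vectors. Choose the first $m$ slices of $\mathcal Y$ in the open set where $M_1$ is invertible and $M_2M_1^{-1}$ has distinct real eigenvalues. By (11), each such choice extends to a member of $\mathsf L_3$ whose other $K-m$ slices are arbitrary in an $R^2$-dimensional space $\mathbb U\otimes\mathbb V$. Therefore
$$\dim\mathsf L_3\ge I^2m+R^2(K-m)\ge(R/I_H)^2N\ge(1-2/I_H)N.$$
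The model is basis-free, so the remaining inequalities follow from Section II-C. ∎

## VI. A lower bound for all basis-free models

Theorem V.8 needs two bands beyond the unconstrained background. We now show that with only one such band, no choice of foreground model escapes the Tucker restrictions.

**Theorem VI.1.** *Let $\mathsf F$ be any set of tensors closed under invertible products in the two spatial modes. Fix $\mathcal X^0\in\mathsf F$ and an $S$-dimensional space $\mathbb W$ with $\dim P_M\mathbb W\ge K_M-1$. Suppose that the matrices $\mathcal X^0[f]$, $f\in\mathbb W^\perp$, span a space of dimension $\rho_3$ and fill subspaces of dimensions $(\rho_1,\rho_2)$.*

*Put $\mathcal X=\mathcal X^0\bullet_1\Omega_1\bullet_2\Omega_2$. For almost all invertible $(\Omega_1,\Omega_2)$, the following holds for every $\mathcal B$ with spectra in $\mathbb W$. If $\mathcal X+\mathcal B$ is recoverable in $\mathsf F+\mathsf T(I,J,S)$, then*
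$$\rho_1=\rho_2,\qquad\text{and either}\quad\rho_3\le1\quad\text{or}\quad\rho_1\le\max(I_H,J_H).$$
*If $\dim P_M\mathbb W=K_M$, recoverability forces $\rho_3=0$.*

*Proof.* Let $f_0$ span $\mathbb M\cap\mathbb W^\perp$, with $f_0=0$ if that space is trivial. Put $A=\mathcal X[f_0]$ and $\mathbb X=\{\mathcal X[f]:f\in\mathbb W^\perp\}$. Call an invertible pair $(T_1,T_2)$ *silent* if
$$P_1T_1=P_1,\qquad P_2T_2=P_2,\qquad T_1AT_2^{\mathsf T}=A.$$

For a silent pair, apply Lemma V.3 to $\Delta=\mathcal X\bullet_1T_1\bullet_2T_2-\mathcal X$. The tensor $\mathcal X+\mathcal B+\Delta'$ lies in $\mathsf F+\mathsf T(I,J,S)$ and has the same data. So recoverability implies
$$T_1ET_2^{\mathsf T}=E\quad\text{for all }E\in\mathbb X\text{ and all silent pairs.}\tag{12}$$

Suppose that $x^{\mathsf T}A=0$, and take $0\ne u\in\ker P_1$. The pair $(\mathrm{Id}+\tau ux^{\mathsf T},\mathrm{Id})$ is silent for small $\tau$, so $x^{\mathsf T}E=0$ for all $E\in\mathbb X$. The same holds for rows. Thus $A$ alone fills the same pair as $\mathbb X$, and $\rho_1=\rho_2=n$, where $n=\operatorname{rank}A$. When $f_0=0$, this proves the last claim.

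Factor $\mathcal X^0[f_0]=U_0V_0^{\mathsf T}$ with $n$ columns, and put $U=\Omega_1U_0$, $V=\Omega_2V_0$. Then $\mathbb X=U\mathbb X_0V^{\mathsf T}$, where $\mathbb X_0$ is a space of $n\times n$ matrices. It contains the identity and does not depend on $(\Omega_1,\Omega_2)$.

Assume that $\rho_3\ge2$ and $n>\max(I_H,J_H)$. Fix a non-scalar $E_0\in\mathbb X_0$. Take any nonzero $u\in\ker P_1U$ and $v\in\ker P_2V$. For small $\tau\ne0$, put
$$g=\mathrm{Id}+\tau uv^{\mathsf T},\qquad g^{-1}=\mathrm{Id}-\tau'uv^{\mathsf T},\qquad\tau'=\frac{\tau}{1+\tau v^{\mathsf T}u},$$
$$T_1=\mathrm{Id}+\tau\,Uuv^{\mathsf T}U^\dagger,\qquad T_2=\mathrm{Id}-\tau'\,Vvu^{\mathsf T}V^\dagger.$$
Then $T_1U=Ug$ and $T_2V=Vg^{-\mathsf T}$, and the pair is silent. By (12), $gE_0g^{-1}=E_0$. So $uv^{\mathsf T}$ commutes with $E_0$, and $u$ is an eigenvector of $E_0$.

This holds for every nonzero $u\in\ker P_1U$. Hence that kernel lies in a single eigenspace of $E_0$. There are finitely many eigenspaces, all proper. The row space of $P_1U$ must therefore contain one of finitely many fixed nonzero vectors. But $\Omega_1\mapsto P_1\Omega_1U_0$ is onto $\mathbb R^{I_H\times n}$ and $I_H<n$, so this happens only on a null set. ∎

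For $I_H=J_H$ and $S=K_M-1$, a foreground with $\rho_3\ge2$ can thus never exceed spatial rank $I_H$ modulo the background. Under the hypotheses of Theorem V.4, the Tucker foreground reaches $I_H-1$ whenever $S\le2I_H-1$. For pansharpening there is no gap at all.

**Corollary VI.2.** *Let $K_M=1$, $I=J$ and $I_H=J_H$.*

1. *Let $\mathsf F$ be basis-free and $\mathcal Y^0\in\mathsf F$. For almost all $(\Omega_1,\Omega_2)$, if $\mathcal Y=\mathcal Y^0\bullet_1\Omega_1\bullet_2\Omega_2$ is recoverable in $\mathsf F$, then SCOTT, run with the multilinear rank of $\mathcal Y$, recovers it.*
2. *The Tucker model has the largest possible dimension:*
$$D^\star=D_T=\max\{I_H^2K+2I_H(I-I_H),\ I^2+K-1\}.$$

*Proof of 1).* We may assume $\mathcal Y\ne0$. Apply Theorem VI.1 with $S=0$. Its proof shows that the MSI has rank $R_1=R_2$.

If $\mathcal Y_H[f]=0$ and $0\ne z\in\ker P_M$, then $\mathcal Y\bullet_3(\mathrm{Id}+\tau zf^{\mathsf T})$ lies in $\mathsf F$ for small $\tau$ and has the same data. So $\mathcal Y[f]=0$, and the HSI has spectral rank $R_3$.

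Finally, either $R_3=1$ and condition (b) holds, or $R_1\le I_H$ and condition (a) holds for almost all $(\Omega_1,\Omega_2)$. The result recalled in Section III applies.

*Proof of 2).* Both $\mathsf T(I,I,1)$ and $\mathsf T(I_H,I_H,K)$ are generically recoverable, by Theorem V.4 with $S=0$. So $D^\star\ge D_T$.

Let $\mathsf F$ be basis-free and generically recoverable, and let $\mathsf F'$ be its part outside these two models. If $\mathsf F'$ is empty, we are done. Otherwise, let $\mathsf F''\subset\mathsf F'$ consist of the members recoverable in $\mathsf F$, and let $\mathsf G$ be the group of pairs $\Omega=(\Omega_1,\Omega_2)$. The set
$$\{(\Omega,\mathcal Y)\in\mathsf G\times\mathsf F':\ \Omega\cdot\mathcal Y\in\mathsf F''\}$$
is in semialgebraic bijection with $\mathsf G\times\mathsf F''$. By Theorem VI.1, its fibers over $\mathsf F'$ are null sets. Hence $\dim\mathsf F''<\dim\mathsf F'$.

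The non-recoverable members of $\mathsf F$ therefore have dimension at least $\dim\mathsf F'$, which forces $\dim\mathsf F'<\dim\mathsf F$. Consequently, $\dim\mathsf F=\dim(\mathsf F\setminus\mathsf F')\le D_T$. ∎

## VII. An example

We compare the models in the Indian Pines format used in [1]: $I=J=144$, $I_H=J_H=36$, $K=200$, $K_M=6$. Here $N=375\,840$. The table reports dimension counts, not experiments.

| Model | Guarantee | Dimension | Share of $N$ |
|---|---|---|---|
| CP, rank $128$ | [2], as quoted in [1] | $\le62\,208$ | $\le17\%$ |
| $(L,L,1)$ terms | [3, Thm. 1] | $\le104\,976$ | $\le28\%$ |
| Tucker $(144,144,6)$ | [1] | $125\,580$ | $33\%$ |
| Tucker $(36,36,200)$ | [1] | $266\,976$ | $71\%$ |
| Two layers, $(35,35,195)$, $S=5$ | Thms. V.4, V.6 | $351\,160$ | $93\%$ |
| Three layers | Thm. V.8 | $\ge362\,066$ | $\ge96\%$ |

The first two rows describe published sufficient conditions, not the limits of those models. They use the bound $486F$ on the dimension at CP rank $F$. The conditions of [3] force $F\le216$ in this format.

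In the two-layer row, a generic tensor determines its three subspaces, by the proof of Theorem V.2. With $R=35$, the dimension is therefore
$$SI^2+R^2(K-S)+2R(I-R)+S(K-S).$$
These tensors have full multilinear rank $(144,144,200)$. Both variants of Algorithm 1 apply with $q=2$, and the system in step 1M is only $864\times756$.

## VIII. Conclusion

For square images and basis-free models, the answer to the question of [1] depends on the number of bands. With one band, the Tucker range is already the best possible. With two or more, and under the size conditions of Theorem V.8, three Tucker terms give at least as many degrees of freedom as the data would have after deleting one row and one column of the HSI. Two terms give an exactly known region and a closed-form algorithm.

We have not analysed noise. Other open questions are an efficient algorithm for three layers and the value of $D^\star$ for rectangular images.

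## Appendix: Proof of Lemma V.5

Put $A(\psi)=\sum_j\psi_jA_j$. A solution of (4) is a linear functional on row vectors of degree-$q$ forms that vanishes on all combinations of the rows of $A(\psi)$ with coefficients of degree $q-1$. The dimension of the solution space is therefore unchanged by linear changes of the variables $\psi$, and by constant invertible row and column operations. Since the rank of (4) is maximal outside a proper algebraic set, one example suffices for each part.

*Part 1.* We use the classical banded matrix. For $b\le q$, let $T_b$ be the $(b+S)\times b$ matrix with entries $\psi_{i-j}$. Indices start at $0$, and $\psi_k=0$ outside $0\le k\le S$.

The minor on rows $i_0<\dots<i_{b-1}$ has diagonal term $\prod_j\psi_{i_j-j}$. Every monomial of degree $b$ arises exactly once in this way. Give $\psi_k$ the weight $k^2$. By the rearrangement inequality, every other term of the minor has strictly larger weight. By triangularity, the maximal minors span all forms of degree $b$.

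By the adjugate identity, each maximal minor times each coordinate row vector is a polynomial combination of the rows of $T_b$. These combinations therefore include every row vector of degree $q$, and (4) has only the zero solution.

For general $\ell$, take a direct sum of $\lceil\ell/q\rceil$ such blocks with $\ell$ columns in total. It has $\ell+S\lceil\ell/q\rceil$ rows. Add zero rows if needed.

*Part 2.* Take the example above with $r$ columns, form its direct sum with the column $(\psi_1,\dots,\psi_S)^{\mathsf T}$, and add zero rows. The new block leaves only the monomial $\psi_0^q$, so the solutions form a line.

The coefficient of $\psi_0$ has rank $r$, and constant row and column operations turn it into the prescribed $A_0$. So the generic solution space has dimension at most one. It is nonzero because $A_0$ has a kernel. ∎
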